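# SAME POOL GRAM, DIFFERENT LABEL COSTS: A SHORT PROOF OF THE LoRA ACQUISITION GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling the two factors of a low-rank adapter can multiply the label cost of active learning by a factor linear in the pool size. Anonymous (2026, Theorem 2) showed that this can happen while the selector's covariance stays accurate and its purchases stay almost maximally informative. We give a shorter proof, with the same constants, using a different task. Each candidate has a gradient in only one factor, so rescaling leaves every normalized candidate feature fixed. It only rotates the feature of the single history example. One scalar identity then gives the first choices of both selectors, one matrix inversion gives covariance accuracy, and one exchange argument gives the information bound. The proof also shows that the rescaling need not be tuned to the accuracy: any fixed $c>1$ works in a large enough pool.

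## 1 INTRODUCTION

A LoRA update $\Delta W=BA$ (Hu et al., 2022) can equally be stored as $(cB,A/c)$. A selector that reads factor gradients can tell the two apart. How much of its input must change before its label cost changes?

The main theorem of *Same Predictor, Different Learners* (Anonymous, 2026, Theorem 2) shows that an arbitrarily small relative error in covariance is enough. Its construction divides every feature equally between the two factors, so refactorization moves all of them. The proof computes both covariance matrices after history and carries their comparison through conditioning by a variational formula. It then finds the whole balanced path, proves that path information-optimal, and compares it with a closed form for the information of the refactorized path.

We show that moving one feature is enough, and that none of these steps is then needed. Our pool starts with all variances tied. The history label breaks the tie, and a slight rotation of its feature breaks the tie the other way. Section 3 states the result, and Appendix A.1 proves it from elementary facts about Gaussian conditioning.

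## 2 Gaussian Tasks and Data Selection

The model, selector and risk are those of Anonymous (2026).

### 2.1 Labels, risk and information

A rank-one LoRA regressor with update $ba^\top$ predicts $b^\top Xa$ on a matrix input $X$. The teacher is a model of this form with Gaussian parameters $\theta$. Input $i$ has latent mean $\mu_i$, the teacher's output, and label $Y_i=\mu_i+\varepsilon_i$ with independent standard Gaussian noise.

There are $N$ candidates and one history input $H$, whose label is always observed and paid for. For a set $S$ of purchased candidates, let $C_S$ be the covariance of the $N$ latent means given $Y_H$ and $Y_S$. Put

$$v_i(S)=(C_S)_{ii},\qquad R(S)=\frac1N\sum_i v_i(S),\qquad \mathcal I(S)=I(\theta;Y_S\mid Y_H).$$

Thus $R$ is the Bayes squared-error risk for the latent mean of a uniform candidate, and $\mathcal I$ is the information gained about the teacher. Both are always evaluated under the true model.

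### 2.2 Gradient features and the variance rule

Freeze a checkpoint. Let $\phi_i$ be the gradient of its output at input $i$ with respect to both factors, scaled to unit length, and let $K$ be the Gram matrix of these features. With ridge one and $T=S\cup\{H\}$, the *acquisition covariance* is the pool block of $K-K_{:T}(I+K_{TT})^{-1}K_{T:}$. The rule buys an unpurchased candidate whose diagonal entry is largest.

This matrix is the posterior covariance of the values $\langle\phi_i,\theta\rangle$ in linear regression with a standard Gaussian prior and unit noise (Rasmussen & Williams, 2006, Chapter 2). If $\Phi$ has the candidate features as rows, it equals

$$\Phi\Big(I+\phi_H\phi_H^\top+\sum_{i\in S}\phi_i\phi_i^\top\Big)^{-1}\Phi^\top. \tag{1}$$

*Balanced* acquisition uses factors with $\|b\|=\|a\|$. *Raw* acquisition uses $(cb,a/c)$, which represents the same update. We write $\widetilde C_S$ for the raw acquisition covariance.

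## 3 How One History Feature Changes Label Cost

### 3.1 The separation at any fixed rescaling

**Theorem 1 (label-cost gap with an unchanged pool Gram).** Let $0<\delta\le1/4$ and $c>1$, and let $N$ be even with

$$N\ge\max\{120,\ 16(c^2-1)/\delta^2\}.$$

There is a rank-one Gaussian task with $N$ distinct candidates and one history label whose balanced Gram is the true prior covariance on pool and history. The raw and balanced Grams agree on the pool. For every tie order, the following hold.

**(a) Cost.** For each risk target in $[7/8,29/32]$, balanced acquisition needs exactly one new label and raw acquisition needs more than $N/8$. With the history label counted, the cost ratio exceeds $N/16$. After one new label, raw risk exceeds balanced risk by more than $1/16$.

**(b) Information.** For each budget $0\le k\le N$, the first $k$ raw purchases $S_k$ satisfy

$$\mathcal I(S_k)\ge\max_{|S|=k}\mathcal I(S)-\delta^2/16.$$

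**(c) Covariance.** For every set $S$ of candidates,

$$C_S\succeq I/5,\qquad (1-\delta)C_S\preceq\widetilde C_S\preceq(1+\delta)C_S.$$

Appendix A.1 contains the proof. Fixing any $c>1$ and letting $N$ grow gives every assertion of Theorem 2 of Anonymous (2026). Their proof takes $c=((1+\delta)/(1-\delta))^{1/4}$, which tends to one as $\delta\to0$. Here the single refactorization $(2B,A/2)$ serves every $\delta$ once $N\ge48/\delta^2$. Alternatively, taking $c$ close to one allows any even $N\ge120$ at any accuracy.

### 3.2 A tie and two ways to break it

**Why the choices differ.** Half of the candidates share a coefficient and have gradients only in factor $A$. The other half are mutually orthogonal and have gradients only in factor $B$. Until a shared candidate is bought, only the history label lowers the variance of an unpurchased candidate. The rule therefore takes the candidate least aligned with the history feature. The ratio of shared to private alignment is $1/c$ under balanced factors and $c$ under raw factors.

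**Why the covariance stays accurate.** In (1), only $\phi_H$ depends on the factorization. It turns through an angle of order $N^{-1/2}$ at fixed $c$. The two matrices being inverted are both at least $I$, and their small difference does not depend on $S$.

## 4 Related Work

**The LoRA cost separation.** The problem, the statement and its constants are due to Anonymous (2026), whose proof is the only earlier one we know. We keep several of their ideas: the shared and private families, the $3/4$–$1/4$ variance split with its bound $23/32$, and the inputs on which a rank-one teacher acts linearly. Revealing a common coefficient to bound variances, and exchanging shared for private purchases, also appear there. Their Theorem 1 places each history input in one factor and each candidate in both. We reverse that arrangement, which is what fixes the pool features. Castin et al. (2026) study balanced factors in optimization, and Kim (2026) examines how gradient diagnostics depend on the parameterization.

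**Greedy variance selection.** The variance rule is a noisy form of greedy pivoted Cholesky. That method can exhaust an identity block before touching a correlated block (Chen et al., 2025), and a slightly larger diagonal on the identity block forces this order (Epperly, 2025). Our pool Gram has the same two-block form, with the history label supplying the diagonal difference. Bickford Smith et al. (2023) discuss the broader gap between information about parameters and improvement in prediction.

## 5 Discussion

Table 1 lists what the change of task removes from the argument.

*Table 1: The two proofs, step by step.*

| Step | Anonymous (2026, Appendix A.2) | Appendix A.1 |
|---|---|---|
| Pool features | Span both factors; depend on $\delta$; all move | Lie in one factor; free of $\delta$ and $c$; none move |
| Purchase order | Two post-history block matrices and separate comparisons | One scalar identity for both selectors |
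| Information | Whole balanced path, its optimality, and a closed-form determinant | Direct exchange from any set to a raw prefix |
| Covariance accuracy | Variational formula for conditioning | Inversion of one inequality |

At fixed $\delta$, the score margins in our task shrink as the pool grows. Theorem 2 of Anonymous (2026) makes no claim about margins, but their appendix adds a tolerance to score errors that is independent of $N$. Appendix A.2 recovers that tolerance with one more coordinate. We do not reprove their separate results on prediction with the raw kernel, predictive objectives or general cost bounds, or the particular constants of their Theorem 1.

## 6 Conclusion

A linear gap in label cost requires no change to the Gram matrix of the pool. It is enough for refactorization to turn the gradient of one already labeled example through an arbitrarily small angle.

## A PROOFS

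**Reading guide.** Appendix A.1 is the complete proof of Theorem 1. Appendix A.2 treats additional properties and is not needed for it.

### A.1 Proof of Theorem 1: fixed candidates and a rotated history

**Rank-one realization.** Put $m=N/2$. To a unit vector $\phi=(r,\ell)\in\mathbb R^{m+1}\oplus\mathbb R^m$ assign the input

$$X=\begin{pmatrix}0&r^\top\\ \ell&0\end{pmatrix}.$$

Draw $\theta=(\theta_A,\theta_B)\sim\mathcal N(0,I)$. The teacher with factors $b_\theta=(1,\theta_B)$ and $a_\theta=(1,\theta_A)$ outputs $\langle\phi,\theta\rangle$.

Take the balanced checkpoint $b=(1,0)$, $a=(1,0)$. At $(cb,a/c)$, the gradients in the right and left factors are $(0,cr)$ and $(0,\ell/c)$. Dropping the two zero coordinates, the balanced feature is $\phi$ and the raw feature is the unit vector along $(c^2r,\ell)$. In particular, the balanced Gram is the true prior covariance.

**Pool and history.** Let $u_0,\dots,u_m$ and $w_1,\dots,w_m$ be the standard bases of the two summands. The candidates are

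$$\text{shared: }\ \frac{\sqrt3\,u_0+u_i}{2},\qquad\qquad \text{private: }\ w_i,\qquad\qquad 1\le i\le m.$$

Each lies in one summand, so its raw and balanced features coincide. With $x=2/(\sqrt3\,c)$, the history feature and its raw version are

$$h=\frac{xu_0+w_1+\dots+w_m}{n},\qquad \tilde h=\frac{c^2xu_0+w_1+\dots+w_m}{\tilde n},$$

where $n,\tilde n>\sqrt m$ normalize them. Their inner products with the candidates are:

| | shared | private |
|---|---|---|
| $h$ | $1/(cn)$ | $1/n$ |
| $\tilde h$ | $c/\tilde n$ | $1/\tilde n$ |

**Variances and purchase order.** Call candidate $i$ *fresh* for $S$ if $\phi_i$ is orthogonal to the features of all candidates in $S$. An unpurchased private candidate is always fresh. If $S$ contains no shared candidate, every unpurchased candidate is fresh.

For fresh $i$, the mean $\mu_i$ is independent of $Y_S$. Conditioning on $Y_S$ first and on the history label last gives

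$$v_i(S)=1-\frac{\langle\phi_i,h\rangle^2}{\operatorname{Var}(Y_H\mid Y_S)}. \tag{2}$$

The denominator is at least one and does not depend on $i$. Raw scores obey the same identity in the linear model with $\tilde h$ in place of $h$. By the table, **balanced acquisition starts with a shared candidate, and raw acquisition buys all $m$ private candidates first.** Both preferences are strict.

We also record two bounds on true variances:

$$v_i(S)>\tfrac{59}{60}\ \text{ if $i$ is fresh};\qquad v_i(S)\le\tfrac{23}{32}\ \text{ if $i$ is shared and $S$ contains a shared candidate}. \tag{3}$$

The first follows from (2) and $n^2>m\ge60$. For the second, one shared label has variance $2$ and covariance at least $3/4$ with $\mu_i$. That label alone leaves variance at most $1-(3/4)^2/2=23/32$.

**(a) Cost.** After the first balanced purchase, (3) gives

$$R\le\tfrac12\big(\tfrac{23}{32}+1\big)=\tfrac{55}{64}<\tfrac78 .$$

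Now let $S$ consist of the first $q$ raw purchases, where $0\le q\le N/8$. Every candidate outside $S$ is fresh. Each $i\in S$ is fresh for $S\setminus\{i\}$, and its own label changes its variance from $v\le1$ to $v/(1+v)\ge v/2$. Hence

$$R(S)>\tfrac{59}{60}\Big(1-\frac q{2N}\Big)\ge\tfrac{59}{60}\cdot\tfrac{15}{16}=\tfrac{59}{64}>\tfrac{29}{32}.$$

The case $q=0$ shows that history alone meets no target. So balanced acquisition needs exactly one new label, and raw needs more than $N/8$. Raw does reach every target, since the full pool leaves each variance at most $1/2$. The cost ratio exceeds $(1+N/8)/2>N/16$, and the risk gap at one label exceeds $(59-55)/64=1/16$.

**(b) Information.** By the chain rule, adding a new candidate $i$ to a set $U$ raises $\mathcal I$ by $\frac12\log(1+v_i(U))$. Start from any set of size $k$. While it contains a shared candidate $i$ and omits a private candidate $j$, replace $i$ by $j$. Let $U$ be the other $k-1$ members.

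If $U$ contains a shared candidate, then $v_i(U)<v_j(U)$ by (3), and the exchange gains information. Otherwise $i$ is the last shared member, which happens at most once. Both $i$ and $j$ are then fresh for $U$. By (2), and because $\log(1+v)$ is 1-Lipschitz for $v\ge0$, the loss is at most

$$\frac{v_i(U)-v_j(U)}2\le\frac{1-c^{-2}}{2n^2}\le\frac{c^2-1}{N}\le\frac{\delta^2}{16}.$$

The final set has $\min(k,m)$ private members, as does $S_k$. Permuting candidates within a family preserves the joint law of the labels, so these two sets have equal information.

**(c) Covariance.** The vectors $h$ and $\tilde h$ lie in a plane where they have orthonormal coordinates $(x,\sqrt m)/n$ and $(c^2x,\sqrt m)/\tilde n$. The sine $s$ of their angle therefore satisfies

$$s^2=\frac{(c^2-1)^2x^2m}{n^2\tilde n^2}\le\frac{4(c^2-1)^2}{3c^2m}\le\frac{8(c^2-1)}{3N}\le\delta^2 .$$

By (1), $C_S=\Phi P^{-1}\Phi^\top$ and $\widetilde C_S=\Phi\widetilde P^{-1}\Phi^\top$ with the same $\Phi$, where $\widetilde P\succeq I$ and $P-\widetilde P=hh^\top-\tilde h\tilde h^\top$. This difference has nonzero eigenvalues $\pm s$, so

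$$(1-\delta)\widetilde P\preceq P\preceq(1+\delta)\widetilde P .$$

Inverting gives $(1-\delta)P^{-1}\preceq\widetilde P^{-1}\preceq(1+\delta)P^{-1}$. Multiplying by $\Phi$ and $\Phi^\top$ proves the comparison.

For the lower bound, reveal $\langle u_0,\theta\rangle$, which can only decrease the posterior covariance. Before any label, the shared and private means then have precision matrix $\operatorname{diag}(4I,I)$. The purchases add at most $I$. The history label adds $\mathbf 1\mathbf 1^\top/n^2\preceq I$ to the private block only. The posterior precision is thus at most $5I$, so $C_S\succeq I/5$. ∎

### A.2 Additional properties

**Optimal batches under the raw model.** Run the exchange in (b) with $\tilde h$ in place of $h$. Unpurchased private candidates still have variance above $59/60$, the bound $23/32$ is unchanged, and the last exchange now gains information too. Every raw prefix therefore maximizes information under the raw model among sets of its size.

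**Vanishing absolute error.** For $m\ge60$, take $\delta=m^{-2}$ and $c^2=1+N\delta^2/16$. The pool Gram has norm $(3m+1)/4<m$ and dominates $C_S$. Theorem 1 then gives $\|\widetilde C_S-C_S\|_{\rm op}<1/m$ for all $S$, an information deficit of at most $1/(16m^4)$, and a cost ratio above $m/8$.

**Margins independent of the pool size.** Let $c=2$, $m\ge4$ and $0<\delta\le1/4$. Add a basis vector $w_0$ to the second summand. Keep the shared candidates, and use the private candidates and history

$$\frac{\delta w_0+2w_j}{\sqrt{4+\delta^2}},\qquad h=\frac{\delta u_0+4w_0}{\sqrt{16+\delta^2}},\qquad\text{so that}\qquad \tilde h=\frac{\delta u_0+w_0}{\sqrt{1+\delta^2}}.$$

Again only the history feature moves. Put $p=4/(4+\delta^2)\ge64/65$. In either model, an unpurchased private candidate has variance at least $p\ge1-\delta^2/4$, because no observed label involves its own coordinate. The history label alone caps every raw shared score at $1-3\delta^2/(8+8\delta^2)\le1-6\delta^2/17$. Raw thus prefers a remaining private candidate by at least $7\delta^2/68>3\delta^2/32$. By (2), balanced acquisition initially prefers a shared candidate by

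$$\frac{\delta^2(4p-3/4)}{2(16+\delta^2)}>\frac{3\delta^2}{32}.$$

Both preferences survive score errors up to $3\delta^2/64$, the tolerance obtained by Anonymous (2026).

Conclusions (a)–(c) also hold for this task.

- For (a), fresh shared candidates have variance at least $1-3\delta^2/64$, and unpurchased private candidates at least $p$. Both exceed $59/60$, so the same risk calculation applies.
- For (b), the last exchange loses at most $\frac12\log\frac2{1+p}=\frac12\log\big(1+\frac{\delta^2}{8+\delta^2}\big)\le\delta^2/16$. The other exchanges gain information because $p>23/32$.
- For (c), the sine is $3\delta/\sqrt{(16+\delta^2)(1+\delta^2)}\le\delta$. Revealing the coefficients of $u_0$ and $w_0$ makes the history label uninformative and leaves prior precision at most $4I$, so again $C_S\succeq I/5$.
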